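\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\pz}{{\pi^{(0)}}}
\newcommand{\Vzl}{V^{\pz,\delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lc}{\Lambda^{\circ}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lp}{\mathsf{p}}

\begin{document}

\title{Sharp Horizons for the Asymptotic Optimality of the Merton Strategy\\ in a Slowly Varying Stochastic Environment}
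\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study portfolio optimization when return and volatility are driven by a factor with time scale $1/\delta$. On a fixed horizon $T$, the Merton strategy evaluated at the current factor level is known to be asymptotically optimal as $\delta\to0$. We determine how fast $T$ may grow before this fails. The utility is any $C^2$ function with relative risk aversion between two positive constants. The coefficients are smooth near the initial state, and the Sharpe ratio is nonzero there and satisfies an exponential moment bound. Against all admissible strategies, the fraction of wealth lost tends to zero uniformly in the initial wealth if $T=o(\delta^{-1/4})$. For fixed wealth, this extends to $T=o(\delta^{-1/(4-2s)})$ if relative risk aversion converges at infinity at the rate $(\log x)^{-s}$, $0\le s\le 1/2$. For a correlated, nondegenerate factor, none of these exponents can be improved. If the rate is $o((\log x)^{-1/2})$, the loss divided by $\delta T^3$ converges to an explicit constant throughout the range $1\ll T\ll\delta^{-1/2}$.
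\end{abstract}

\section{Introduction}

Merton \cite{Me69,Me71} solved the continuous-time investment problem for constant returns and volatilities. With stochastic coefficients and a general utility, explicit solutions are rarely available. Fouque, Sircar and Zariphopoulou \cite{FSZ} therefore expanded the problem formally around Merton's solution, using the time scales of the factors as small parameters.

We consider their model with one slow factor:
\begin{align}
\ud S_t&=\mu(Z_t)S_t\ud t+\sigma(Z_t)S_t\ud W_t,\\
\ud Z_t&=\delta c(Z_t)\ud t+\sqrt\delta\, g(Z_t)\ud W^Z_t,\qquad Z_0=z.\label{eq_Z}
\end{align}
Here $W^Z=\rho W+\bar\rho W^\perp$, where $W,W^\perp$ are independent Brownian motions, $|\rho|\le1$ and $\bar\rho=\sqrt{1-\rho^2}$. The interest rate is zero, and $\lambda=\mu/\sigma$ is the Sharpe ratio. Holding the amount $\pi_t$ in the stock produces the wealth
\[
\ud X^\pi_t=\pi_t\sigma(Z_t)\big(\ud W_t+\lambda(Z_t)\ud t\big),\qquad X_0^\pi=x.
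\]
A strategy is admissible if it is progressively measurable, $\int_0^T\pi_t^2\sigma^2(Z_t)\ud t<\infty$ a.s., and $X^\pi\ge0$. It need not be Markovian. Let $V^\delta(T,x)$ be the supremum of $\EE[U(X_T^\pi)]$ over admissible strategies. The zeroth order strategy of \cite{FSZ} is
\begin{equation}\label{eq_pz}
\pz(t,x,z)=-\frac{\lambda(z)}{\sigma(z)}\,\frac{M_x(t,x;\lambda(z))}{M_{xx}(t,x;\lambda(z))},
\end{equation}
where $M(t,x;\lambda)$ is the Merton value function. Its expected utility is denoted by $\Vzl(T,x)$.

Fouque and Hu \cite[Theorem 1.1]{FH} proved that no family $\widetilde\pi^0+\delta^\alpha\widetilde\pi^1$ satisfying certain integrability conditions outperforms $\pz$ at order $\sqrt\delta$. Fractional and multiscale versions are in \cite{FHfrac,FHmulti}. The strongest result we know is due to Fouque, Hu and Sircar \cite[Theorem 2.1]{FHS}. By constructing sub- and supersolutions, they removed the restriction to such families and bounded the utility gap by $O(\delta)$, for a class of $C^9$ utilities and bounded coefficients. They also allow a fast factor. For $C^2$ utilities, Mostovyi and S\^irbu \cite{MS} obtained second order expansions under linear perturbations of the market price of risk.

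All these results fix $T$ before letting $\delta\to0$. A slow factor matters most to an investor with a long horizon, so we ask for which $T=T(\delta)$ the strategy $\pz$ remains asymptotically optimal. Expected utilities may grow or decay exponentially in $T$, so we measure the loss in units of wealth:
\begin{equation}
L^\delta(T,x)=\sup\big\{l\in\mathbb R:\ V^\delta(T,xe^{-l})\ge \Vzl(T,x)\big\}\ \ge0 .
\end{equation}
Following $\pz$ is as costly as giving up the fraction $1-e^{-L^\delta}$ of the initial wealth and investing the rest optimally. We fix $z$ and an arbitrary $T_0>0$, consider horizons $T\ge T_0$, and write
\[
r_U(y)=-\frac{U'(y)}{yU''(y)},\qquad \kappa=g\lambda\lambda',\qquad \kappa_0=\kappa(z),\qquad \lambda_0=\lambda(z).
\]
Assumption \ref{as_U} below requires the relative risk tolerance $r_U$ to lie between two positive constants. Assumption \ref{as_Z} requires smoothness near $z$, $\lambda_0\neq0$, and exponential moments of $\int_0^T\lambda^2(Z_t)\ud t$.

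\begin{theo}\label{thm_main}
Under Assumptions \ref{as_U} and \ref{as_Z}, there are $\eps_0,C>0$ such that the following holds for $T\ge T_0$ and $\sqrt\delta\,T\le\eps_0$.
\begin{enumerate}[(i)]
\item The loss satisfies
\[
\sup_{x>0}L^\delta(T,x)\le C\big(\rho^2\delta T^4+\delta^2T^6\big).
\]
\item If $r_U(y)=r_\infty+O((\log y)^{-s})$ as $y\to\infty$, with $0\le s\le 1/2$, then for each $x>0$ there is a constant $C_x$ such that
\[
L^\delta(T,x)\le C_x\,\delta T^{4-2s}.
\]
\item If $r_U(y)=r_\infty+o((\log y)^{-1/2})$, then for each $x>0$, as $T\to\infty$ and $\delta T^2\to0$,
\[
\frac{L^\delta(T,x)}{\delta T^3}\longrightarrow\frac16\,\rho^2\kappa_0^2\,r_\infty(r_\infty-1)^2 .
\]
\end{enumerate}
\end{theo}

Suppose in (iii) that $\rho\kappa_0\ne0$ and $r_\infty\neq1$. Then, among horizons $T=o(\delta^{-1/2})$, the loss vanishes if and only if $T=o(\delta^{-1/3})$. The other horizons given by (i) and (ii) are also sharp.

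\begin{theo}\label{thm_sharp}
Let Assumption \ref{as_Z} hold, with $\kappa_0\ne0$, and let $\vartheta>0$.
\begin{enumerate}[(i)]
\item Let $U$ satisfy Assumption \ref{as_U}, with $-U''(y)\sim c_-y^{-1-1/r_-}$ as $y\to0$ and $-U''(y)\sim c_+y^{-1-1/r_+}$ as $y\to\infty$, where $c_\pm>0$, $0<r_-<r_+$ and $r_-+r_+\ne2$. Set $T=\vartheta\delta^{-1/4}$ if $\rho\ne0$, and $T=\vartheta\delta^{-1/3}$ if $\rho=0$. Then
\[
\liminf_{\delta\to0}\ \sup_{x>0}L^\delta(T,x)>0 .
\]
\item Let $\rho\neq0$ and $0\le s<1/2$. There is a $C^\infty$ utility satisfying Assumption \ref{as_U}, with $r_U(y)=2+O((\log y)^{-s})$, such that for each $x>0$,
\[
\limsup_{\delta\to0}L^\delta\big(\vartheta\delta^{-1/(4-2s)},x\big)>0 .
\]
\end{enumerate}
\end{theo}

\begin{rem}
The two exponents have different origins. The loss of order $\delta T^3$ is the cost of omitting the hedging demand. The loss of order $\delta T^4$ does not occur for power utility. It appears when the investor is effectively dividing her wealth between two funds with different risk tolerances. The factor changes the ratio of their marginal utilities by $\exp(\mathrm{const}\cdot\sqrt\delta\,T^2)$, and $\pz$ ignores this change.

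Even for power utility, the first correction to the value function in \cite{FSZ,FH} has relative size $\sqrt\delta\,T^2$. It is therefore not small beyond $T=\delta^{-1/4}$, and we do not expand the value function.
\end{rem}

Instead, we compare the terminal marginal utility under $\pz$ with a deflator, and study the fluctuations of their ratio. Building a deflator from an approximate value function is the idea of Haugh, Kogan and Wang \cite{HKW}. Our change of measure is the one of Kramkov and S\^irbu \cite{KSi}, applied to a suboptimal pair. For power utility, Guasoni and Robertson \cite{GR} bound long-horizon losses through H\"older's inequality, and \cite{So,BLP} relate such quantities to R\'enyi divergences. Parts (ii) and (iii) of Theorem \ref{thm_main} use a turnpike effect. Turnpike theorems such as \cite{GMX,Ya} compare the optimal portfolios of two investors in a fixed market, whereas we compare two strategies of one investor in a market that changes with the horizon.

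\medskip
\noindent{\bf Organization of the paper.} Section \ref{sec_prelim} recalls the Merton problem and states the assumptions. Section \ref{sec_upper} proves Theorem \ref{thm_main} (i) and (ii), and recovers the fixed-horizon statement as Corollary \ref{cor_fixed}. Section \ref{sec_sharp} proves Theorem \ref{thm_main} (iii) and Theorem \ref{thm_sharp}. Section \ref{sec_ex} treats an example with unbounded coefficients, and Section \ref{sec_conc} concludes.

\section{Preliminaries and Assumptions}\label{sec_prelim}

\subsection{Merton Problem with Constant Coefficients}

Let $I=(U')^{-1}$ and $F(u)=\log I(e^{-u})$, so that $F'(u)=r_U(e^{F(u)})$. With $\mathsf N$ a standard normal variable, set
\[
h(\tau,\xi)=\log\EE\big[e^{F(\xi+\sqrt\tau\mathsf N)}\big],\qquad r=h_\xi,\qquad q=r+\frac{r_\xi}{r}\quad(\text{the last for }\tau>0).
\]
The martingale solution of the Merton problem \cite[Chapter 3]{KaSh}, written in the heat equation coordinates of \cite{KZ}, is
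\begin{equation}\label{eq_merton}
M_x\big(t,e^{h(\tau,\xi)};\lambda\big)=e^{-\xi-\tau/2},\qquad \tau=\lambda^2(T-t).
\end{equation}
Differentiating in $\xi$ gives $-M_x/M_{xx}=x\,r(\tau,\xi)$ at $x=e^{h(\tau,\xi)}$. Both $e^h$ and $re^h$ solve the heat equation, and $q=\partial_\xi\log(re^h)$. Hence
\begin{equation}\label{eq_burgers}
h_\tau=\tfrac12rq,\qquad q_\tau=\tfrac12q_{\xi\xi}+qq_\xi .
\end{equation}

\subsection{Assumptions on the Utility}

\begin{assump}\label{as_U}
$U\in C^2(0,\infty)$, $U'>0>U''$, and $a\le r_U\le b$ for some constants $0<a<1<b<\infty$.
\end{assump}

This is the class used in \cite{KSi,MS}. It implies the Inada conditions and $a\le F'\le b$. It contains the logarithm, all power utilities and their finite mixtures. We set $U(0)=U(0+)\in[-\infty,\infty)$.

\subsection{Assumptions on the State Process}

\begin{assump}\label{as_Z}
\begin{enumerate}[(i)]
\item For each $\delta\in(0,1]$, $Z$ solves \eqref{eq_Z} for all times and stays in an open interval on which $\mu$ and $\sigma>0$ are continuous.
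\item Near $z$, the function $\lambda$ is $C^2$, $g$ is $C^1$ and $c$ is bounded. Moreover $\lambda_0\neq0$.
\item For each $p>0$ there is $C_p$ such that
\[
\EE\exp\Big(p\int_0^T\lambda^2(Z_t)\ud t\Big)\le e^{C_pT}\qquad\text{whenever } T\ge T_0,\ \ \delta T^2\le 1/C_p .
\]
\end{enumerate}
\end{assump}

Let $\mathcal M=\frac12g^2\partial_{zz}+c\,\partial_z$. The next criterion covers bounded Sharpe ratios, Ornstein--Uhlenbeck factors with $\lambda$ of linear growth, and the model of Section \ref{sec_ex}.

\begin{lem}\label{lem_lyap}
Assumption \ref{as_Z} (iii) holds if there are a $C^2$ function $\Phi\ge\lambda^2$ and a constant $K>0$ with $\mathcal M\Phi\le K\Phi$ and $(g\Phi')^2\le K\Phi$.
\end{lem}

\begin{proof}
The process $\exp\big(p\int_0^t\Phi(Z_u)\ud u+2p(T-t)\Phi(Z_t)\big)$ has relative drift at most $p\Phi(Z_t)(-1+2K\delta T+2pK\delta T^2)$. For small $\delta T^2$ it is thus a supermartingale, and it starts at $e^{2pT\Phi(z)}$.
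\end{proof}

Throughout the proofs we write
\[
\eps=\sqrt\delta\,T,\qquad \nu=\delta T^3=\eps^2T .
\]
The number $\eps$ is small, but $\nu$ may be large. Unless stated otherwise, constants $C$ depend only on $a,b,z,T_0$ and the market coefficients, and not on $\delta,T,x$. Constants $C_p$ may also depend on a real exponent $p$. An estimate involving $p$ is asserted for $\eps\le1/C_p$.

\section{Upper Bounds on the Loss of $\pz$}\label{sec_upper}

\subsection{Estimates of the Risk Tolerance Function}

Let $Q_{\tau,\xi}$ be the probability measure on $\mathbb R$ with density proportional to $\exp\big(F(u)-(u-\xi)^2/(2\tau)\big)$. Then $r=Q_{\tau,\xi}[F']\in[a,b]$. For $\bar r\in[a,b]$, define
\[
D_{\bar r}(\tau,\xi)=Q_{\tau,\xi}\big[(F'-\bar r)^2\big]^{1/2},\qquad \varphi_{\bar r}(k)=\sup_{\log y\ge k}|r_U(y)-\bar r| .
\]
Both are at most $b$. The following estimates are proved in Appendix \ref{app}.

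\begin{prop}\label{prop_r}
Let $\tau>0$, $\xi\in\mathbb R$ and $w=\tau\wedge1$.
\begin{enumerate}[(i)]
\item $Q_{\tau,\xi}$ lies, in the stochastic order, between the normal laws with variance $\tau$ and means $\xi+\tau\inf F'$ and $\xi+\tau\sup F'$. Also,
\[
-\log2\le h(\tau,\xi)-F(\xi)\le\log2+\tfrac12(\sup F')^2\tau .
\]
\item $|r-\bar r|+w^{1/2}|q-\bar r|+w|q_\xi|+w^{3/2}|q_{\xi\xi}|\le CD_{\bar r}$.
\item $D_{\bar r}\le\varphi_{\bar r}\big(h+a^2\tau/8\big)+Ce^{-a^2\tau/64}$.
\end{enumerate}
\end{prop}

\subsection{A Deflator and a Change of Measure}

Let $X=X^{\pz}$, let $\Xi(\tau,\cdot)$ be the inverse of $h(\tau,\cdot)$, and put
\[
\tau_t=\lambda^2(Z_t)(T-t),\qquad \xi_t=\Xi(\tau_t,\log X_t).
\]
Along paths, $\lambda,\kappa,c,g$ are evaluated at $Z_t$, and $r,q,D_{\bar r}$ at $(\tau_t,\xi_t)$. By \eqref{eq_pz},
\begin{equation}\label{eq_X}
\ud\log X_t=r\lambda\ud W_t+(r-\tfrac12r^2)\lambda^2\ud t .
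\end{equation}
Since $r_\xi=r(q-r)$, Proposition \ref{prop_r} (ii) shows that $r\lambda$ is Lipschitz in $\log X_t$, with constant $C(|\lambda|+(T-t)^{-1/2})$. So \eqref{eq_X} has a unique solution on $[0,T)$. It extends continuously to $T$ because $r$ is bounded. In particular, $\pz$ is admissible.

Fix $d_0>0$ such that the regularity in Assumption \ref{as_Z} (ii) holds, and $\lambda\ne0$, on a neighborhood of $[z-d_0,z+d_0]$. Set
\[
\theta=\inf\{t:|Z_t-z|\ge d_0\}\wedge T,\qquad c_1=\frac{a^2}{16}\min_{|z'-z|\le d_0}\lambda^2(z')>0 .
\]
For $t<\theta$ we have $\ud\tau_t=(\beta_t-\lambda^2)\ud t+2\zeta_t\ud W^Z_t$, where
\[
\zeta_t=\sqrt\delta\,(T-t)\kappa(Z_t),\qquad \beta_t=\delta(T-t)(\mathcal M\lambda^2)(Z_t).
\]
By \eqref{eq_burgers}, the derivatives of $\Xi(\tau,k)$ are
\[
\Xi_k=\frac1r,\quad \Xi_{kk}=-\frac{r_\xi}{r^3},\quad \Xi_\tau=-\frac q2,\quad \Xi_{k\tau}=-\frac{q_\xi}{2r},\quad \Xi_{\tau\tau}=-\frac{q_{\xi\xi}+qq_\xi}4 .
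\]
It\^o's formula therefore gives, for $t<\theta$,
\begin{equation}\label{eq_xi}
\ud\xi_t=\lambda(\ud W_t+\lambda\ud t)-q\zeta\ud W_t^Z-\Big[\rho\lambda\zeta q_\xi+\tfrac12q\beta+\tfrac12\zeta^2(q_{\xi\xi}+qq_\xi)\Big]\ud t .
\end{equation}

Let $\gamma_t=(q-1)\zeta_t\mathbf 1_{\{t<\theta\}}$, which is bounded by $C\eps$ by Proposition \ref{prop_r} (ii). Define the deflator $Y$ by
\[
\ud Y_t=Y_t\big(-\lambda\ud W_t+\bar\rho\gamma_t\ud W_t^\perp\big),\qquad Y_0=1 .
\]
By Novikov's criterion, $XY/x$ is a martingale. We define $\hP$ by $\ud\hP/\ud\PP=X_TY_T/x$. Under $\hP$, the processes
\[
\hW=W-\int_0^\cdot(r-1)\lambda\ud t,\qquad \hW^\perp=W^\perp-\int_0^\cdot\bar\rho\gamma\ud t
\]
are independent Brownian motions. We put $\hW^Z=\rho\hW+\bar\rho\hW^\perp$. Equation \eqref{eq_X} becomes
\begin{equation}\label{eq_Xhat}
\ud\log X_t=r\lambda\ud\hW_t+\tfrac12r^2\lambda^2\ud t .
\end{equation}

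The central object is the logarithm of the ratio between the marginal utility \eqref{eq_merton} and the deflator. With $y_0=e^{-\xi_0-\tau_0/2}$, let
\[
\Lambda_t=-\xi_t-\tfrac12\tau_t-\log(y_0Y_t),\qquad \Lambda=\Lambda_T=\log\frac{U'(X_T)}{y_0Y_T}.
\]
In $\ud\Lambda_t$ the $\ud W^\perp$ terms cancel, and \eqref{eq_xi} yields
\begin{equation}\label{eq_Lambda}
\Lambda_\theta=\rho\int_0^\theta\gamma\ud\hW+\int_0^\theta\Big[\rho\lambda\zeta m_1+\tfrac12\zeta^2m_2+\tfrac12(q-1)\beta\Big]\ud t,
\end{equation}
where
\[
m_1=(q-1)(r-1)+q_\xi,\qquad m_2=\bar\rho^2(q-1)^2+q_{\xi\xi}+qq_\xi .
\]
Set $\eps_t=\sqrt\delta\,((T-t)\vee1)\le C\eps$. For $t<\theta$ we have $|\zeta_t|\le C\eps_t(\tau_t\wedge1)$. So Proposition \ref{prop_r} (ii) gives, for every $\bar r\in[a,b]$,
\begin{equation}\label{eq_bounds}
\begin{gathered}
|\gamma-(\bar r-1)\zeta|+|\zeta|\,|m_1-(\bar r-1)^2|\le C\eps_tD_{\bar r},\\
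\zeta^2\,|m_2-\bar\rho^2(\bar r-1)^2|\le C\eps_t^2D_{\bar r},\qquad |(q-1)\beta|\le C\delta T .
\end{gathered}
\end{equation}
The integrands in \eqref{eq_Lambda} are thus bounded, and the formula holds by continuity also on $\{\theta=T\}$.

We need two more random variables. For $t<\theta$,
\begin{equation}\label{eq_Zhat}
\ud Z_t=\big[\delta c+\sqrt\delta\,g\,(\rho(r-1)\lambda+\bar\rho^2\gamma)\big]\ud t+\sqrt\delta\,g\ud\hW^Z_t .
\end{equation}
Let $J=\sup_{t\le\theta}|\int_0^t\sqrt\delta g\ud\hW^Z|$ and $\Upsilon=\log x-\min_{t\le T}\log X_t$. Then, for small $\eps$,
\begin{equation}\label{eq_J}
\sup_{t\le\theta}|Z_t-z|\le C\eps+J,\qquad \{\theta<T\}\subset\{J\ge d_0/2\},\qquad \hP(J\ge j)\le2e^{-j^2T/(C\eps^2)} .
\end{equation}
Hence $\Gamma=1+\sqrt T J/\eps$ has sub-Gaussian tails, uniformly in $\delta,T,x$. By \eqref{eq_Xhat}, $1/X$ is a $\hP$-supermartingale, so $\hP(\Upsilon\ge u)\le e^{-u}$.

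For an integrable variable $\cR$ and $p\in\mathbb R$, put
\[
K_p(\cR)=\log\hE\, e^{p(\cR-\hE\cR)}\ge0 .
\]
We use three elementary rules.
\begin{enumerate}[(K1)]
\item $K_p(\cR_1+\cR_2)\le\frac12K_{2p}(\cR_1)+\frac12K_{2p}(\cR_2)$.
\item If $\mathcal N$ is a continuous martingale with $\mathcal N_0=0$, then $K_p(\mathcal N_T)\le\frac12\log\hE e^{2p^2\langle \mathcal N\rangle_T}$.
\item If $|\cR|\le w_1+w_2\Gamma+w_3\Upsilon$, with constants $w_i\ge0$ and $w_3\le1/C_p$, then
\[
K_p(\cR)\le C_p\big(\min(w_1,w_1^2)+w_2^2+w_3^2\big),\qquad \log\hE e^{|p\cR|}\le C_p(w_1+w_2+w_2^2+w_3).
\]
\end{enumerate}
The first two follow from the Cauchy--Schwarz inequality. For the third, split $\cR$ into three terms dominated by $w_1$, $w_2\Gamma$ and $w_3\Upsilon$. Then use (K1) and the standard bounds for centered bounded, sub-Gaussian and subexponential variables \cite[Propositions 2.5.2 and 2.7.1]{Ve}. The second inequality in (K3) follows from the first, applied to $|\cR|$.

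\begin{lem}\label{lem_exit}
For every real $p$, we have $\hE e^{|p\Lambda|}\le e^{C_pT}$ and $K_p(\Lambda-\Lambda_\theta)\le C_p\eps^4$.
\end{lem}

\begin{proof}
Under $\PP$, the processes $\log(X/x)$ and $\log Y$ have drift and squared volatility at most $C(1+\lambda^2)$. By the Cauchy--Schwarz inequality and Assumption \ref{as_Z} (iii),
\begin{equation}\label{eq_mom}
\EE\big[(X_T/x)^p+Y_T^p\big]\le e^{C_pT},\qquad p\in\mathbb R .
\end{equation}
We have $F(\xi_T)=\log X_T$, and $|F(\xi_0)-\log x|\le CT$ by Proposition \ref{prop_r} (i). Since $F'\ge a$, it follows that
\[
|\Lambda|\le C\big(T+|\log(X_T/x)|+|\log Y_T|\big).
\]
Together with \eqref{eq_mom}, this proves the first claim. By \eqref{eq_Lambda} and \eqref{eq_bounds}, $\Lambda_\theta$ satisfies the same exponential bound. The difference $\cR=\Lambda-\Lambda_\theta$ vanishes on $\{\theta=T\}$. So \eqref{eq_J} gives
\[
K_p(\cR)\le2\,\hE\big[e^{|p\cR|}-1\big]\le e^{C_pT}\,\hP(\theta<T)^{1/2}\le 2e^{C_pT-T/(C\eps^2)}\le C_p\eps^4 .\qedhere
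\]
\end{proof}

\subsection{Comparison with an Arbitrary Strategy}

For $y,p>0$ and $n\ge0$, define
\[
\psi(y,n)=\frac{U(yn)-U(y)}{yU'(y)}=\int_1^n\frac{U'(yu)}{U'(y)}\ud u,\qquad \psi_p(n)=\int_1^nu^{-1/p}\ud u .
\]
If $r_U\le p$ between $y$ and $yn$, then $\psi(y,n)\le\psi_p(n)$. If $r_U\ge p$ there, the inequality is reversed. In particular, $\psi_a\le\psi(y,\cdot)\le\psi_b$.

\begin{lem}\label{lem_comp}
\begin{enumerate}[(i)]
\item Let $X'$ be an admissible wealth process started at $xe^{-l}$, and let $N=X'_T/X_T$. Then $\hE N\le e^{-l}$ and
\begin{equation}\label{eq_id}
\EE U(X'_T)-\EE U(X_T)=xy_0\,\hE\big[e^\Lambda\psi(X_T,N)\big].
\end{equation}
\item Every $\sigma(\hW_t,\,t\le T)$-measurable $N>0$ with $\hE N=e^{-l}$ arises in this way.
\item $L^\delta(T,x)\le K_b(\Lambda)/(b-1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The process $X'Y$ is a nonnegative local martingale, so $\hE N=\EE[X'_TY_T]/x\le e^{-l}$. Identity \eqref{eq_id} follows from the definitions of $\psi$, $\Lambda$ and $\hP$. Here $\EE U(X_T)$ is finite by \eqref{eq_mom}, and the positive part on the right is integrable by the estimate in (iii).

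(ii) By martingale representation, $N=N_T$ for a positive martingale $N_t=e^{-l}+\int_0^tf\ud\hW$. Then
\[
\ud(XN)=X(r\lambda N+f)(\ud W+\lambda\ud t),
\]
so $XN$ is an admissible wealth process.

(iii) By the inequalities of H\"older and Jensen,
\[
\hE\big[e^\Lambda N^{1-1/b}\big]\le\big(\hE e^{b\Lambda}\big)^{1/b}e^{-l(1-1/b)}\le\hE[e^\Lambda]\;e^{(K_b(\Lambda)-(b-1)l)/b}.
\]
Using $\psi\le\psi_b$ in \eqref{eq_id}, we obtain
\begin{equation}\label{eq_gap}
V^\delta(T,xe^{-l})-\Vzl(T,x)\le\frac b{b-1}\,\EE\big[X_TU'(X_T)\big]\Big(e^{(K_b(\Lambda)-(b-1)l)/b}-1\Big).
\end{equation}
The right side is negative when $(b-1)l>K_b(\Lambda)$.
\end{proof}

The mean of $\Lambda$, which can be as large as $\sqrt\delta\,T^2$, does not enter the bound in (iii). This is what allows horizons beyond $\delta^{-1/4}$.

\subsection{Proof of Theorem \ref{thm_main} (i)}

By \eqref{eq_bounds}, the stochastic integral in \eqref{eq_Lambda} has quadratic variation at most $C\rho^2\nu$. The time integral is bounded by $C(|\rho|\eps T+\nu)$. Rules (K1)--(K3) and Lemma \ref{lem_exit} give, for every real $p$,
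\begin{equation}\label{eq_Kcrude}
K_p(\Lambda)\le C_p\big(\rho^2\nu+\rho^2\eps^2T^2+\nu^2+\eps^4\big)\le C_p\big(\rho^2\delta T^4+\delta^2T^6\big).
\end{equation}
Lemma \ref{lem_comp} (iii) completes the proof.\qed

\begin{cor}\label{cor_fixed}
Under Assumptions \ref{as_U} and \ref{as_Z}, for fixed $(T,x)$ we have $0\le V^\delta-\Vzl=O(\delta)$. Hence every family $(\pi^\delta)$ of admissible strategies satisfies
\[
\limsup_{\delta\to0}\frac{\EE U(X_T^{\pi^\delta})-\Vzl}{\sqrt\delta}\le0 .
\]
\end{cor}

\begin{proof}
Take $l=0$ in \eqref{eq_gap} and use \eqref{eq_Kcrude}. The factor $\EE[X_TU'(X_T)]$ is bounded by \eqref{eq_mom}.
\end{proof}

\begin{rem}
The utilities of \cite{FH} need not satisfy $r_U\ge a$. For them, \cite[Proposition 3.5]{FH} states that $R=-M_x/M_{xx}$ satisfies $R\le K_0x$ and that $R_x$, $RR_{xx}$ and $R^2R_{xxx}$ are bounded. The bounds come from the comparison principle for the heat equation and do not depend on $T$. Since $q=R_x$ and $\partial_\xi=R\partial_x$, the functions $r,q,q_\xi,q_{\xi\xi}$ are bounded. If $\lambda\in C^2$ and $\lambda,\lambda',\lambda'',c,g$ are bounded, we may take $\theta=T$ and omit Lemma \ref{lem_exit}. The proof of Theorem \ref{thm_main} (i) then applies to these utilities as well.
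\end{rem}

\subsection{Gaussian Approximation and Proof of Theorem \ref{thm_main} (ii)}

Fix $\bar r\in[a,b]$ and define
\[
G=\rho\kappa_0(\bar r-1)\sqrt\delta\int_0^T(T-t)\ud\hW_t,\qquad \alpha=1+(\log x)^-+\int_0^T\varphi_{\bar r}(c_1u)\ud u .
\]
Under $\hP$, the variable $G$ is centered Gaussian with variance $\Sigma=\frac13\rho^2\kappa_0^2(\bar r-1)^2\nu$.

\begin{prop}\label{prop_gauss}
We have $A:=\int_0^\theta D_{\bar r}\ud t\le C(\alpha+\Upsilon)$, and for every real $p$,
\[
K_p(\Lambda-G)\le C_p\big(\eps^2\alpha^2+\eps\nu\big).
\]
\end{prop}

\begin{proof}
\emph{The bound on $A$.} For $t<\theta$ we have $h(\tau_t,\xi_t)\ge\log x-\Upsilon$ and $a^2\tau_t/8\ge2c_1(T-t)$. If $c_1(T-t)\ge\Upsilon+(\log x)^-$, Proposition \ref{prop_r} (iii) gives
\[
D_{\bar r}\le\varphi_{\bar r}(c_1(T-t))+Ce^{-c_1(T-t)/4}.
\]
At the remaining times we use $D_{\bar r}\le b$. Integration gives the claim.

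\emph{The time integral in \eqref{eq_Lambda}.} Let $\bar z_t=z+\sqrt\delta\rho(\bar r-1)g(z)\lambda_0t$. By \eqref{eq_Zhat}, \eqref{eq_J} and $|r-\bar r|\le D_{\bar r}$,
\[
\sup_{t\le\theta}|Z_t-\bar z_t|\le C\big(\eps^2+\sqrt\delta A+J\big).
\]
Let $\cR$ be the time integral in \eqref{eq_Lambda} minus the deterministic number
\[
(\bar r-1)^2\int_0^T\Big[\rho\sqrt\delta\,(T-t)(\lambda\kappa)(\bar z_t)+\tfrac12\bar\rho^2\delta(T-t)^2\kappa_0^2\Big]\ud t .
\]
We pass from one expression to the other in four steps, using that $\lambda\kappa$ and $\kappa^2$ are Lipschitz near $z$.
\begin{itemize}
\item Replacing $m_1,m_2$ by the constants in \eqref{eq_bounds} and dropping the $\beta$ term costs $C(\eps A+\eps^2)$.
\item Replacing $Z_t$ by $\bar z_t$ in $\lambda\kappa$ costs $C\eps T(\eps^2+\sqrt\delta A+J)$.
\item Replacing $\kappa^2$ by $\kappa_0^2$ costs $C\nu(\eps+J)$.
\item Extending the integral from $\theta$ to $T$ costs $C\eps T\mathbf 1_{\{\theta<T\}}\le C\eps TJ$.
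\end{itemize}
Since $\eps^2+\eps TJ\le C\eps\sqrt\nu\,\Gamma$, we get
\[
|\cR|\le C\big(\eps\alpha+\eps\nu+\eps\sqrt\nu\,\Gamma+\eps\Upsilon\big).
\]
By (K3), $K_p(\cR)\le C_p(\eps^2\alpha^2+\eps\nu)$.

\emph{The stochastic integral in \eqref{eq_Lambda}.} The difference $\mathcal N_T=\rho\int_0^\theta\gamma\ud\hW-G$ is a stochastic integral. Its integrand is at most $C\eps(D_{\bar r}+|Z_t-z|)$ before $\theta$, and at most $C\eps$ afterwards. Hence
\[
\langle\mathcal N\rangle_T\le C\eps^2\big(A+T(\eps+J)\big)\le C\big(\eps^2\alpha+\eps\nu+\eps^2\sqrt\nu\,\Gamma+\eps^2\Upsilon\big).
\]
By (K2), (K3) and $\eps\le C\sqrt\nu$, we get $K_p(\mathcal N_T)\le C_p(\eps^2\alpha+\eps\nu)$. Lemma \ref{lem_exit} and (K1) finish the proof.
\end{proof}

Under the hypothesis of Theorem \ref{thm_main} (ii), take $\bar r=r_\infty$. Then $\alpha\le C_xT^{1-s}$. Since $K_p(G)=p^2\Sigma/2$, we obtain
\begin{equation}\label{eq_Kfine}
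K_p(\Lambda)\le C_p(\nu+\eps^2\alpha^2)\le C_{p,x}\,\delta T^{4-2s}.
\end{equation}
Part (ii) now follows from Lemma \ref{lem_comp} (iii).\qed

\section{Sharpness of the Horizons}\label{sec_sharp}

In this section we write $\Lc=\Lambda-\hE\Lambda$. The sign of the right side of \eqref{eq_id} does not change when $\Lambda$ is replaced by $\Lc$.

\subsection{The Exact Loss: Proof of Theorem \ref{thm_main} (iii)}

Fix $x$, take $\bar r=r_\infty$, and let $T\to\infty$ and $\eps\to0$. Constants may now depend on $x$. We have $\alpha=o(\sqrt T)$ and $\nu=o(T)$, and we must show that $L^\delta=r_\infty\Sigma/2+o(\nu)$.

Put $\cE=\Lc-G$. By Proposition \ref{prop_gauss}, $\log\hE e^{p\cE}=o(\nu)$ for every real $p$. For real $u$ and $k>1$, H\"older's inequality, applied once in each direction, gives
\[
\frac{u^2\Sigma}{2k}-o(\nu)\le\log\hE e^{uG+p\cE}\le\frac{ku^2\Sigma}2+o(\nu).
\]
Letting $k\downarrow1$, we find for all real $p,p'$ that
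\begin{equation}\label{eq_mgf}
\log\hE e^{p\Lc+p'G}=\tfrac12(p+p')^2\Sigma+o(\nu).
\end{equation}

\emph{Step 1: a negligible event.} Let $\Theta=|G|+|\cE|+\nu$. For a fixed constant $C_1\ge1$, let
\[
B=\{\log X_T\le2c_1T\}\cup\{bC_1\Theta\ge c_1T\}.
\]
By \eqref{eq_Xhat}, $X_t^{-1/2}\exp(\frac18\int_0^tr^2\lambda^2\ud u)$ is a $\hP$-supermartingale. Therefore
\[
\hP(\log X_T\le2c_1T,\ \theta=T)\le x^{-1/2}e^{-c_1T}.
\]
Combining this with \eqref{eq_J} and $\hE e^\Theta\le Ce^{C\nu}$, we get $\hP(B)\le e^{-T/C}$ eventually. We claim that, for every fixed $k>0$,
\begin{equation}\label{eq_bad}
\hE\big[\Theta^2e^{k\Theta};B\big]=o(\nu e^{-k\nu}).
\end{equation}
Since $\Theta\le2\max(|G|+\nu,|\cE|)$, we may treat the two entries of the maximum separately. By the Cauchy--Schwarz inequality, the first contributes at most $C\nu e^{C\nu}\hP(B)^{1/2}$, which is small enough because $\nu=o(T)$. The same bound holds for the second when $\nu\ge1$. When $\nu<1$, we use instead
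\[
\hE\big[\cE^2e^{2k|\cE|}\big]\le C\,\hE\big[\cosh(C\cE)-1\big]=o(\nu).
\]
This proves \eqref{eq_bad}.

\emph{Step 2: lower bound.} Fix $\eta>0$ and $0<p<r_\infty$ with $p\ne1$. Set
\[
l=\tfrac12p\Sigma-\eta\nu,\qquad N=\exp\big(-l+pG-\tfrac12p^2\Sigma\big).
\]
By Lemma \ref{lem_comp} (ii), $N$ is attained from the initial wealth $xe^{-l}$. With $p_*=1-1/p$, formula \eqref{eq_mgf} and the mean value theorem give
\[
\hE\big[e^{\Lc}\psi_p(N)\big]=\frac1{p_*}\Big(e^{\Sigma/2+p_*\eta\nu+o(\nu)}-e^{\Sigma/2+o(\nu)}\Big)\ge\tfrac12\eta\nu e^{-C\nu}.
\]
Choose $C_1$ so that $|\log N|\le C_1\Theta$. Outside $B$, both $X_T$ and $X_TN$ exceed $e^{c_1T}$, so $\psi(X_T,N)\ge\psi_p(N)$ for large $T$. On $B$, we use that $\psi(y,n)$ and $\psi_p(n)$ both differ from $n-1$ by at most $C(\log n)^2e^{C|\log n|}$. By \eqref{eq_bad}, $\hE[e^{\Lc}\psi(X_T,N)]>0$ eventually. Thus $L^\delta\ge\frac12p\Sigma-\eta\nu$.

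\emph{Step 3: upper bound.} Fix $\eta>0$ and $p>r_\infty$ with $p\ne1$, and set $l=\frac12p\Sigma+\eta\nu$. For $w>0$, define
\[
\psi^*(y,w)=\sup_{n\ge0}\{\psi(y,n)-wn\}=-1+\int_w^1\frac{I(uU'(y))}y\ud u,\qquad
\psi_p^*(w)=-1+\int_w^1u^{-p}\ud u=\frac{w^{1-p}-p}{p-1}.
\]
Take $w=e^{k-\Lc}$, where
\[
k=\frac{K_p(\Lambda)-K_1(\Lambda)}{p-1}=\tfrac12(p+1)\Sigma+o(\nu).
\]
For every $N\ge0$ with $\hE N\le e^{-l}$,
\[
\hE\big[e^{\Lc}(\psi_p^*(w)+wN)\big]\le e^{k-l}-e^{K_1(\Lambda)}=e^{\Sigma/2-\eta\nu+o(\nu)}-e^{\Sigma/2+o(\nu)}\le-\tfrac12\eta\nu e^{-C\nu}.
\]
Choose $C_1$ so that $|\log w|\le C_1\Theta$. Outside $B$, for $u$ between $w$ and $1$,
\[
I(uU'(X_T))\ge X_Te^{-b|\log w|}\ge e^{c_1T}.
\]
Hence $\psi^*(X_T,w)\le\psi_p^*(w)$ outside $B$, for large $T$. On $B$, both functions differ from $-w$ by at most $C(\log w)^2e^{C|\log w|}$, and \eqref{eq_bad} applies. Since $\psi(X_T,N)\le\psi^*(X_T,w)+wN$, the supremum of $\hE[e^{\Lc}\psi(X_T,N)]$ over all such $N$ is eventually negative. By Lemma \ref{lem_comp} (i), $L^\delta\le\frac12p\Sigma+\eta\nu$.

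Letting $p\to r_\infty$ and $\eta\to0$ in Steps 2 and 3 completes the proof.\qed

\subsection{Two Competing Risk Tolerances}

Fix $U$ and a market with $\kappa_0\ne0$, and consider a sequence of triples $(\delta,T,x)$. The symbols $o_P$ and $O_P$ refer to the corresponding measures $\hP$. Let $r_-<r_+$ in $[a,b]$ and $\xi^*\in\mathbb R$ be numbers that may vary along the sequence. Put
\[
\Delta=r_+-r_-,\qquad r_m=\tfrac12(r_-+r_+),\qquad \phi=\frac{F'-r_-}\Delta,\qquad \lp(u)=\frac1{1+e^{-u}},
\]
\[
\omega(\tau,\xi)=\Delta(\xi+r_m\tau-\xi^*),\qquad \omega_t=\omega(\tau_t,\xi_t).
\]
Let $\mathsf a=\sqrt\delta\,T^2$ if $\rho\ne0$, and $\mathsf a=\delta T^3$ if $\rho=0$. Condition (b) below says that the terminal risk tolerance is close to $r_-$ or to $r_+$, with log-odds $\omega_t$, and that the two cases are initially equally likely.

\begin{prop}\label{prop_two}
Assume the following.
\begin{enumerate}[(a)]
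\item $\Delta^2T\to\infty$, and $\mathsf a\Delta$ and $r_m-1$ have finite nonzero limits. If $\rho=0$, then $\Delta$ is constant.
\item $\omega_0=0$, and for $j=1,2$ and every $\eta\in(0,1)$,
\[
\sup_{t\le\theta\wedge(1-\eta)T}\big|Q_{\tau_t,\xi_t}[\phi^j]-\lp(\omega_t)\big|=o_P(1).
\]
\item $\int_0^\theta D_{r_-}\ud t=O_P(\Delta T)$, and $K_2(\Lambda)$ and $K_{-2}(\Lambda)$ are bounded.
\end{enumerate}
Then $\liminf L^\delta(T,x)>0$.
\end{prop}

\begin{proof}
If $\rho\neq0$, then $\eps/\Delta$ and $\nu$ are both of order $1/(\Delta^2T)$, so they tend to zero. If $\rho=0$, then $\nu$ is bounded and again $\eps/\Delta\to0$. By \eqref{eq_J}, $\hP(\theta=T)\to1$ and $\sup_{t\le\theta}|Z_t-z|=O_P(\eps)$.

\emph{Step 1: the sign of $\omega$ is decided early.} By \eqref{eq_xi} and Proposition \ref{prop_r} (ii), for $t<\theta$,
\begin{equation}\label{eq_omega}
\ud\omega_t=\Delta\Big[\lambda\ud\hW_t+\lambda^2(r-r_m)\ud t+O(\eps)\ud t+O(\eps)\ud\hW^Z_t\Big],
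\end{equation}
where the $O(\eps)$ terms have deterministic bounds. Moreover, $r-r_m=\Delta(Q_{\tau_t,\xi_t}[\phi]-\frac12)$.

Pass to the time $u=\Delta^2t$. Set $\widetilde\omega_u=\omega_{u/\Delta^2}$ and $\widetilde W_u=\Delta\hW_{u/\Delta^2}$. Let $\bar\omega$ be the strong solution of
\[
\ud\bar\omega_u=\lambda_0\ud\widetilde W_u+\lambda_0^2\big(\lp(\bar\omega_u)-\tfrac12\big)\ud u,\qquad\bar\omega_0=0,
\]
and let $\mathsf s=\operatorname{sign}\bar\omega_{\Delta^2T}$. The variable $\mathsf s$ is a function of $\hW$. By symmetry it equals $\pm1$ with probability $1/2$ each.

Fix $\eta\in(0,1)$. Stop at $t=\theta\wedge(1-\eta)T$, or earlier if $|Z_t-z|+|Q_{\tau_t,\xi_t}[\phi]-\lp(\omega_t)|$ exceeds a deterministic level that tends to zero. By (b), if this level tends to zero slowly enough, the stopping time equals $(1-\eta)T$ with probability tending to one. Until that time, $\widetilde\omega$ solves the equation of $\bar\omega$ up to additional drift and volatility coefficients that are uniformly $o(1)$. Here we used $\eps/\Delta\to0$.

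Fix $k\ge2$. The diffusion $\bar\omega$ has the bounded scale function $\lp$, so it is transient. Choose $u_0$ with $\hP(|\bar\omega_{u_0}|>2k+1)\ge1-e^{-k/2}$. By the inequalities of Doob and Gronwall, $\widetilde\omega_{u_0}-\bar\omega_{u_0}=o_P(1)$. While $|\widetilde\omega|\ge k$, the process $e^{-|\widetilde\omega|/2}$ has relative drift
\[
\lambda_0^2\big(\tfrac18-\tfrac12|\lp(\widetilde\omega)-\tfrac12|\big)+o(1)<0,
\]
and the same holds for $\bar\omega$. So each of the two processes, started outside $[-2k,2k]$, returns to $[-k,k]$ with probability at most $e^{-k/2}$. Consequently,
\begin{equation}\label{eq_sign}
\hP\Big(\mathsf s\,\omega_t\ge k\ \text{ for all } u_0/\Delta^2\le t\le(1-\eta)T\Big)\ge1-3e^{-k/2}-o(1).
\end{equation}

\emph{Step 2: the limit of $\Lc$.} Let $r_{\mathsf s}=r_m+\mathsf s\Delta/2$. By (b), uniformly in $t\le\theta\wedge(1-\eta)T$,
\[
D_{r_-}^2=\Delta^2\big(\lp(\omega_t)+o_P(1)\big),\qquad D_{r_+}^2=\Delta^2\big(1-\lp(\omega_t)+o_P(1)\big).
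\]
In \eqref{eq_sign}, $k$ is arbitrary and $u_0/\Delta^2=o(T)$. Hence $\int_0^{\theta\wedge(1-\eta)T}D_{r_{\mathsf s}}\ud t=o_P(\Delta T)$. For $t\ge(1-\eta)T$ and large $T$, we have $\eps_t\le\eta\eps$, and $D_{r_{\mathsf s}}\le D_{r_-}+\Delta$ is controlled by (c). Since $\eta$ is arbitrary,
\[
\int_0^\theta\eps_tD_{r_{\mathsf s}}\ud t=o_P(\eps\Delta T).
\]

The bounds \eqref{eq_bounds} hold pathwise, so we may use them with $\bar r=r_{\mathsf s}$ in the time integral of \eqref{eq_Lambda}. If $\rho\ne0$, then $\eps\Delta T=\mathsf a\Delta$ is bounded. Since $\nu\to0$, only the $m_1$ term survives, and freezing $Z$ in it costs $O_P(\eps^2T)=o_P(1)$. If $\rho=0$, then $\eps^2\Delta T=\mathsf a\Delta$ is bounded. Only the $m_2$ term survives, and freezing $Z$ costs $O_P(\eps\nu)=o_P(1)$. Thus
\[
\Lambda=\mathsf k\,\mathsf a\,(r_{\mathsf s}-1)^2+o_P(1),\qquad
\mathsf k=\begin{cases}\frac12\rho\lambda_0\kappa_0,&\rho\ne0,\\[2pt] \frac16\kappa_0^2,&\rho=0.\end{cases}
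\]
Now $(r_{\mathsf s}-1)^2=(r_m-1)^2+\Delta^2/4+\mathsf s\Delta(r_m-1)$. Put $\chi=\mathsf k\lim\mathsf a\Delta(r_m-1)\ne0$. Then $\Lc-\chi\mathsf s$ equals a deterministic sequence plus $o_P(1)$. It is also centered, and bounded in $L^2$ by (c). The deterministic sequence must therefore tend to zero, and $\Lc=\chi\mathsf s+o_P(1)$.

\emph{Step 3: a better strategy.} For $|\iota|<1$, the variable $N=e^{-l}(1+\iota\mathsf s)$ is attained from $xe^{-l}$, by Lemma \ref{lem_comp} (ii). By (c), $e^{\Lc}$ is uniformly integrable. Hence
\[
\hE\big[e^{\Lc}\psi(X_T,N)\big]\ge\hE\big[e^{\Lc}\psi_a(N)\big]\longrightarrow\tfrac12e^{\chi}\psi_a\big(e^{-l}(1+\iota)\big)+\tfrac12e^{-\chi}\psi_a\big(e^{-l}(1-\iota)\big).
\]
At $l=\iota=0$ the limit vanishes, and its derivative in $\iota$ is $\sinh\chi\ne0$. It is therefore positive for a suitable $\iota$ and some $l>0$. By \eqref{eq_id}, $L^\delta\ge l$ eventually.
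\end{proof}

\subsection{Proof of Theorem \ref{thm_sharp}}

To verify condition (b), we compare $F$ with
\[
\bar F(u)=f+\log\big(e^{r_-(u-\xi^*)}+e^{r_+(u-\xi^*)}\big),
\]
where $f$ is a constant. Let $\bar Q_{\tau,\xi}$ and $\bar\phi(u)=\lp(\Delta(u-\xi^*))$ be the objects associated with $\bar F$. The measure $\bar Q_{\tau,\xi}$ is the mixture of the normal laws with variance $\tau$ and means $\xi+r_\pm\tau$. The component with $r_+$ has weight $\lp(\omega(\tau,\xi))$. In particular, the density of $\bar Q_{\tau,\xi}$ is at most $(2\pi\tau)^{-1/2}$. Since $\bar\phi e^{\bar F}=e^{f+r_+(u-\xi^*)}$ and $\int\bar\phi(1-\bar\phi)\ud u=1/\Delta$,
\begin{equation}\label{eq_model}
\bar Q_{\tau,\xi}[\bar\phi]=\lp(\omega(\tau,\xi)),\qquad 0\le\bar Q_{\tau,\xi}[\bar\phi-\bar\phi^2]\le\frac1{\Delta\sqrt{2\pi\tau}} .
\end{equation}
Note also that $\tau_t\ge\eta T/C$ for $t\le\theta\wedge(1-\eta)T$.

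\medskip
\emph{Proof of (i).} Integrating $U''$ gives $U'(y)\sim c_\pm r_\pm y^{-1/r_\pm}$ at the two ends of $(0,\infty)$. Hence $F(u)-r_\pm u$ has a finite limit and $F'(u)\to r_\pm$ as $u\to\pm\infty$. Choose $f$ and $\xi^*$ so that $F-\bar F\to0$ at $\pm\infty$. The functions $F-\bar F$ and $\phi-\bar\phi$ are then bounded and vanish at infinity.

The density of $Q_{\tau,\xi}$ with respect to $\bar Q_{\tau,\xi}$ is proportional to $e^{F-\bar F}$. As $\tau\to\infty$, the $\bar Q_{\tau,\xi}$-mass of any compact set tends to zero uniformly in $\xi$. So \eqref{eq_model} implies
\[
\sup_\xi\big|Q_{\tau,\xi}[\phi^j]-\lp(\omega(\tau,\xi))\big|\longrightarrow0\qquad(\tau\to\infty,\ j=1,2).
\]
Take $x=\exp h(\tau_0,\xi^*-r_m\tau_0)$, where $\tau_0=\lambda_0^2T$. Then $\omega_0=0$, and (b) holds. Condition (a) holds because $\mathsf a$, $\Delta$ and $r_m\ne1$ are constant. Condition (c) follows from $D_{r_-}\le b$ and \eqref{eq_Kcrude}. Proposition \ref{prop_two} thus applies along every sequence $\delta\to0$.

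\medskip
\emph{Proof of (ii).} Let $\xi_n^*=10^n$ and $\Delta_n=(\xi_n^*)^{-s}/100$ for $n\ge1$. Let $\varrho:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/2,3/2]$, and supported in $[1/4,2]$. Define $U$, up to an additive constant, by $F(0)=0$ and
\[
F'(u)=2+\sum_{n\ge1}\Delta_n\,\lp\big(\Delta_n(u-\xi_n^*)\big)\,\varrho(u/\xi_n^*).
\]
The summands have disjoint supports. So $2\le F'\le2.01$ and $r_U(y)=2+O((\log y)^{-s})$. We apply Proposition \ref{prop_two} with $r_-=2$, $r_+=2+\Delta_n$ and $\xi^*=\xi_n^*$. For a suitable $f$, we have $F=\bar F$ on the window $[\xi_n^*/2,\,3\xi_n^*/2]$.

Fix $x$. By Proposition \ref{prop_r} (i), as $n\to\infty$, the quantity $h(\tau,\xi_n^*-r_m\tau)$ tends to $+\infty$ at $\tau=\xi_n^*/4$ and to $-\infty$ at $\tau=2\xi_n^*$. For large $n$ it therefore equals $\log x$ at some $\tau_0\in[\xi_n^*/4,2\xi_n^*]$. Set $T_n=\tau_0/\lambda_0^2$, and define $\delta_n$ by $T_n=\vartheta\delta_n^{-1/(4-2s)}$. Then $\omega_0=0$ and $\Delta_n\asymp T_n^{-s}$. It follows that $\Delta_n^2T_n\to\infty$ and $\mathsf a\Delta_n\asymp1$. So (a) holds along a subsequence. Condition (c) follows from Proposition \ref{prop_gauss} with $\bar r=2$, and from \eqref{eq_Kfine}.

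It remains to check (b). Since $|r-r_m|\le0.01$, equation \eqref{eq_omega} gives
\[
\sup_{t\le\theta}|\xi_t+r_m\tau_t-\xi_n^*|\le0.01\,\tau_0+o_P(T_n).
\]
With probability tending to one, this supremum is at most $\xi_n^*/10$ and $\sup_{t\le\theta}\tau_t\le3\xi_n^*$. On this event, Proposition \ref{prop_r} (i) shows that $Q_{\tau_t,\xi_t}$ and $\bar Q_{\tau_t,\xi_t}$ both put mass at most $Ce^{-\xi_n^*/C}$ outside the window. Inside the window, the two measures are proportional and $\phi=\bar\phi$. Everywhere, $0\le\phi\le(\xi_n^*)^s$. Hence $Q_{\tau_t,\xi_t}[\phi^j]-\bar Q_{\tau_t,\xi_t}[\bar\phi^j]\to0$ uniformly, and (b) follows from \eqref{eq_model}.\qed

\section{An Example with Unbounded Coefficients}\label{sec_ex}

Consider the model of Chacko and Viceira \cite{CV}, which is also the example in \cite[Section 5]{FH}:
\[
\ud S_t=\mu S_t\ud t+Z_t^{-1/2}S_t\ud W_t,\qquad \ud Z_t=\delta(m-Z_t)\ud t+\sqrt\delta\,g_0\sqrt{Z_t}\ud W^Z_t,
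\]
with $\mu,g_0,z>0$ and $g_0^2\le2m$. Here $\lambda(z)=\mu\sqrt z$ and $\kappa_0=\frac12g_0\mu^2\sqrt z>0$. Lemma \ref{lem_lyap} applies with $\Phi(z)=1+\mu^2z$, so Assumption \ref{as_Z} holds. Let $\rho\ne0$.

For the power utility $U(y)=y^p/p$ with $p<1$ and $p\neq0$, we have $r_\infty=1/(1-p)$. Theorem \ref{thm_main} (iii) gives
\begin{equation}\label{eq_ex}
L^\delta(T,x)\sim\frac{\rho^2g_0^2\mu^4z\,p^2}{24(1-p)^3}\,\delta T^3,\qquad 1\ll T\ll\delta^{-1/2}.
\end{equation}
By homogeneity the loss does not depend on $x$. The critical horizon is $\delta^{-1/3}$, uniformly in wealth.

For the mixture $U(y)=y^{1/4}+y^{3/4}$, formula \eqref{eq_ex} holds with $p=3/4$ at each fixed $x$. Theorem \ref{thm_sharp} (i) also applies, with $r_-=4/3$ and $r_+=4$. The critical horizon is therefore $\delta^{-1/3}$ for each fixed wealth, but only $\delta^{-1/4}$ uniformly in wealth.

\section{Conclusion}\label{sec_conc}

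Under Assumptions \ref{as_U} and \ref{as_Z}, the zeroth order strategy is asymptotically optimal among all admissible strategies on horizons that grow as a power of $1/\delta$. For a correlated, nondegenerate factor, the exponent that can be guaranteed over a class of utilities ranges from $1/4$ to $1/3$. It is determined by the rate at which relative risk aversion converges at large wealth.

We have not treated a fast factor, an initial state where the Sharpe ratio vanishes, or the exact loss on horizons of order $\delta^{-1/2}$ and longer. On such horizons the factor moves by an amount of order one under $\hP$, and the local analysis used here no longer applies.

\appendix
\section{Proof of Proposition \ref{prop_r}}\label{app}

(i) The density of $Q_{\tau,\xi}$ with respect to the normal law with mean $\xi+k\tau$ and variance $\tau$ is proportional to $e^{F(u)-ku}$. This function is nondecreasing for $k=\inf F'$ and nonincreasing for $k=\sup F'$, which gives the stochastic ordering. The bounds on $h$ follow from
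\[
\mathbf 1_{\{y\ge0\}}\le e^{F(\xi+y)-F(\xi)}\le1+e^{y\sup F'} .
\]

(ii) Let $P_\tau$ be the heat semigroup, $\mathrm{He}_j$ the $j$-th Hermite polynomial, and $f$ a bounded function. Then
\[
\partial_\xi^jP_w(fe^F)(\xi)=w^{-j/2}\,\EE\big[\mathrm{He}_j(\mathsf N)\,(fe^F)(\xi+\sqrt w\,\mathsf N)\big].
\]
Since $w\le1$ and $0<F'\le b$,
\[
\EE\big[\mathrm{He}_j(\mathsf N)^2e^{F(\xi+\sqrt w\mathsf N)}\big]\le C_je^{F(\xi)}\le2C_jP_we^F(\xi).
\]
The Cauchy--Schwarz inequality thus gives
\[
|\partial_\xi^jP_w(fe^F)|\le C_jw^{-j/2}\big(P_w(f^2e^F)\big)^{1/2}\big(P_we^F\big)^{1/2}.
\]
Applying $P_{\tau-w}$ and using the Cauchy--Schwarz inequality again, we get
\[
|\partial_\xi^jP_\tau(fe^F)|\le C_jw^{-j/2}\,e^h\,Q_{\tau,\xi}[f^2]^{1/2}.
\]
We use this with $f=1$ and $f=F'-\bar r$ to differentiate the quotient $r-\bar r=P_\tau((F'-\bar r)e^F)/P_\tau e^F$. The result is
\[
|\partial_\xi^j(r-\bar r)|\le C_jw^{-j/2}D_{\bar r},\qquad j\ge0 .
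\]
The claim follows because $q=r+r_\xi/r$, $r\ge a$ and $D_{\bar r}\le b$.

(iii) Let $\mathcal B=\{u:F(u)\le h(\tau,\xi)+a^2\tau/8\}$. On $\mathcal B$, the density of $Q_{\tau,\xi}$ with respect to the law of $\xi+\sqrt\tau\mathsf N$ is at most $e^{a^2\tau/8}$. We split $\mathcal B$ at $u=\xi+3a\tau/4$, and use (i) on the lower part:
\[
Q_{\tau,\xi}(\mathcal B)\le e^{-a^2\tau/32}+e^{a^2\tau/8}\,e^{-9a^2\tau/32}\le2e^{-a^2\tau/32}.
\]
Outside $\mathcal B$, we have $|F'-\bar r|=|r_U(e^F)-\bar r|\le\varphi_{\bar r}(h+a^2\tau/8)$. This proves (iii).\qed

\end{document}
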